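# The Optimality of Extrapolation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated method FedExProx (Li et al., 2024) is gradient descent on the average of the clients' Moreau envelopes, and its theory is written in terms of the smoothness constant $L_\gamma$ of that average. We ask whether $L_\gamma$ can be replaced by the ordinary smoothness constant $L$ of the loss, which can be almost $n$ times smaller with $n$ clients. For smooth convex problems in the interpolation regime, the answer is yes for extrapolation and no for momentum.

We determine, up to absolute constants and for every local step size $\gamma$, the smallest error that a server can guarantee from $K$ averaged proximal updates. For $L_{\max}$-smooth clients and $\gamma=1/L_{\max}$, this error is of order $\min\{L/K,\ L_{\max}/K^2\}$. Constant extrapolation is therefore minimax optimal during the first $L_{\max}/L$ rounds. Its gain cannot be multiplied with the gain from momentum, although on quadratic problems it can.

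## 1 Introduction

In federated learning, $n\ge2$ clients and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where only client $i$ has access to $f_i$. In a round of FedProx (Li et al., 2020), the server broadcasts a model, each client computes a proximal point, and the results are averaged. FedExProx (Li et al., 2024) moves past this average:

$$x_{k+1}=x_k+\alpha_k\Big(\frac1\tau\sum_{i\in S_k}\operatorname{prox}_{\gamma f_i}(x_k)-x_k\Big).\tag{2}$$

Here $S_k$ is a uniformly random set of $\tau$ clients, and $\alpha_k$ is the extrapolation parameter.

For $\tau=n$, iteration (2) is gradient descent on the average $M^\gamma$ of the clients' Moreau envelopes. Suppose that the $f_i$ are convex, are $L_{\max}$-smooth, and share a minimizer within distance $R$ of $x_0$. Li et al. (2024) bound the error after $K$ rounds by $L_\gamma(1+\gamma L_{\max})R^2/K$, where $L_\gamma$ is the smoothness constant of $M^\gamma$. The coefficient $L_\gamma(1+\gamma L_{\max})$ can be as small as $L_{\max}/n$, and this factor $n$ is a main attraction of extrapolation.

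However, $L_\gamma$ belongs to an auxiliary function. The constant that describes problem (1) is the smoothness $L$ of $f$. For quadratic clients $L_\gamma\le L$, but this fails in general. The curvature of $f$ averages the clients' curvatures at one point, while the curvature of $M^\gamma$ involves $n$ different proximal points. This raises the following question.

> *Can a server that averages proximal points converge at a rate governed by $L$? If so, can it add momentum and collect both the factor $n$ and the factor $K$?*

### 1.1 Contributions

Throughout the paper, we write

$$\beta:=\gamma L_{\max},\qquad C_\gamma:=\frac{L(1+\beta)}{1+\gamma L},\qquad \Psi_K:=\min\Big\{L,\ \frac{L_{\max}}{K^2},\ \frac{L}{K^2}+\frac{\beta^2}{1+\beta}\cdot\frac LK\Big\}.$$

- **Extrapolation can be set from $L$.** The choice $\alpha=1+1/(\gamma L)$ gives error $C_\gamma R^2/(2K)$, even when it lies far outside the previously known safe range. This improves the bounds of Li et al. (2024) and Anyszka et al. (2024) by a factor of order up to $n$ (Theorem 1). We also obtain rates in terms of $L$ for both adaptive rules (Theorem 2).
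- **A limited amount of momentum can be added.** For $\beta\le1$, a method with capped momentum has error $O(LR^2/K^2+\beta^2LR^2/K)$ (Theorem 3).
- **The minimax error is $\Theta(\Psi_KR^2)$.** Our main result is a matching lower bound for all $L$, $L_{\max}$, $\gamma$ and $K$, with no logarithmic gap (Theorem 4). It covers arbitrary server-side processing of the averaged updates, including randomized processing with bounded broadcasts.

**Table 1.** Error divided by $R^2$ under full participation, up to absolute constants.

| Method | General $\gamma$ | Worst case of the bound at $\gamma=1/L_{\max}$ |
|---|---|---|
| FedExProx (Li et al., 2024) | $L_\gamma(1+\beta)/K$ | $L_{\max}/K$ |
| Nesterov's method on $M^\gamma$ | $L_\gamma(1+\beta)/K^2$ | $L_{\max}/K^2$ |
| FedExProx (Theorem 1) | $C_\gamma/K$ | $L/K$ |
| Capped momentum, $\beta\le1$ (Theorem 3) | $L/K^2+\beta^2L/K$ | $L/K$ |
| Lower bound (Theorem 4) | $\Psi_K$ | $\min\{L/K,\ L_{\max}/K^2\}$ |

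### 1.2 Related work

**Extrapolation.** Extrapolated averages of projections go back to Pierra (1984) and were analyzed by Necoara et al. (2019). Jhunjhunwala et al. (2023) brought them to federated learning. The sharpest analysis of FedExProx known to us is due to Anyszka et al. (2024). They prove the complexity $O((L_\gamma/\mu_\gamma)\log(1/\varepsilon))$ when $M^\gamma$ satisfies the Polyak–Łojasiewicz condition with constant $\mu_\gamma$. Li and Richtárik (2024) treat inexact proximal steps. To our knowledge, the optimal rate of averaged proximal updates in terms of $L$ has not been studied.

**Quadratic upper bounds.** Goujaud et al. (2022) show that a convex function lying below a quadratic centered at its minimizer can be minimized at rate $1/K$, and no faster in general. Theorem 1 adapts their upper bound argument. Their lower bound uses a nonsmooth function and does not apply here, since $f$, every $f_i$ and $M^\gamma$ are all smooth.

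**Inexact oracles.** Devolder et al. (2014) showed that momentum accumulates oracle errors. Limiting momentum to control this effect is the idea of intermediate gradient methods (Devolder et al., 2013), which Kornilov et al. (2023) studied under relative gradient errors. Theorem 3 uses this idea. Its new ingredient is that an averaged proximal update is an inexact oracle for $f$ itself, with error at most $\beta^2$ times the current suboptimality.

**Lower bounds.** We use the chain of Nemirovski and Yudin (1983), smoothing in the spirit of Guzmán and Nemirovski (2015), and standard rotation arguments (Woodworth and Srebro, 2016; Carmon et al., 2020). Our addition is a smoothing whose width depends on the client and collapses at that client's proximal point. Novoselov et al. (2026) obtain minimax rates under interpolation for workers with stochastic gradients. Their non-accelerated terms come from sampling, whereas our oracle is exact and every client participates.

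## 2 Preliminaries

**Definition 1 (Proximal point and Moreau envelope).** For $\gamma>0$, the Moreau envelope of $f_i$ is

$$M^\gamma_{f_i}(x):=\min_{y}\Big\{f_i(y)+\frac1{2\gamma}\|y-x\|^2\Big\}.$$

The minimizer is denoted by $p_i(x):=\operatorname{prox}_{\gamma f_i}(x)$. We put $\bar p:=\frac1n\sum_ip_i$ and $M^\gamma:=\frac1n\sum_iM^\gamma_{f_i}$.

A differentiable function $h$ is $H$-smooth if $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac H2\|y-x\|^2$ for all $x,y$.

**Assumption 1 (Convexity).** Each $f_i$ is convex and differentiable.

**Assumption 2 (Interpolation regime).** Some $x_\star$ with $\|x_0-x_\star\|\le R$ minimizes every $f_i$.

**Assumption 3 (Smoothness).** Each $f_i$ is $L_{\max}$-smooth and $f$ is $L$-smooth, where $0<L\le L_{\max}$.

These are the assumptions of Li et al. (2024), since $L=L_{\max}$ is always allowed. We next specify the methods against which optimality is measured.

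**Definition 2 (Aggregating server).** The server knows $n,d,\gamma,L,L_{\max},R,K$ and $x_0$. In each of $K$ rounds it broadcasts a point $x$ of its choice. It receives the vector $\bar p(x)$ and, for all $i,j$, the numbers

$$f_i(x),\qquad M^\gamma_{f_i}(x),\qquad\inf f_i,\qquad\langle x-p_i(x),\,x-p_j(x)\rangle.$$

It then outputs a point $\hat x$. The broadcasts and the output are arbitrary measurable functions of the information received so far. The server may also be randomized. In that case we require its broadcasts to stay in a ball around $x_0$, whose radius is arbitrary but independent of $d$.

Receiving only the average of the vectors corresponds to secure aggregation (Bonawitz et al., 2017). The definition covers FedExProx with full participation under all three of its extrapolation rules. It also covers server momentum and adaptive server optimizers such as those of Reddi et al. (2021).

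## 3 Constant extrapolation

Let $L_\gamma>0$ be the smoothness constant of $M^\gamma$, and define

$$\hat L_\gamma:=\min\Big\{L_\gamma,\frac{L}{1+\gamma L}\Big\},\qquad \hat L_{\gamma,\tau}:=\frac{n-\tau}{\tau(n-1)}\cdot\frac{L_{\max}}{1+\beta}+\frac{n(\tau-1)}{\tau(n-1)}\hat L_\gamma .$$

We write $\bar x_K:=\frac1K\sum_{k=0}^{K-1}x_k$, and $\mathcal X_\star$ denotes the set of minimizers of $f$.

**Theorem 1.** *Let Assumptions 1–3 hold. Run (2) with any $\gamma>0$ and $\alpha_k=\alpha\in(0,1/(\gamma\hat L_{\gamma,\tau})]$. Then*

$$\mathbb E[f(\bar x_K)]-\inf f\le\frac{1+\beta}{2\alpha\gamma}\cdot\frac{R^2}{K}.$$

*In particular, for $\tau=n$ the choice $\alpha=1+1/(\gamma L)$ gives error at most $C_\gamma R^2/(2K)$.*

*If also $M^\gamma(x)-\inf M^\gamma\ge\frac{\mu_\gamma}2\operatorname{dist}^2(x,\mathcal X_\star)$ for all $x$, then*

$$\mathbb E[\operatorname{dist}^2(x_K,\mathcal X_\star)]\le(1-\alpha\gamma\mu_\gamma)^KR^2 .$$

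The reason is that $M^\gamma$ lies below the Moreau envelope of $f$ (Li et al., 2024, Lemma 9). Hence

$$M^\gamma(x)-\inf f\le\frac{L}{2(1+\gamma L)}\|x-x_\star\|^2,\tag{3}$$

and gradient descent with iterate averaging needs only such a quadratic upper bound.

**Remark 1.** Theorem 1 replaces $L_\gamma$ by $\hat L_\gamma$ in the rates of Li et al. (2024, Theorem 1) and Anyszka et al. (2024, Theorems 7.2 and 7.5). For the latter, the Polyak–Łojasiewicz condition implies our growth condition (Karimi et al., 2016). The next example shows how large the improvement can be.

**Example 1.** Let $d=1$ and $\gamma=1$. Choose distinct $a_1,\dots,a_n\in(0,\delta]$ and put $c_i=1/(1+a_i)$. Choose $h>0$ so that the intervals $[c_i,c_i+h]$ are disjoint. Define $f_i$ by

$$f_i(0)=f_i'(0)=0,\qquad f_i''=a_i+\mathbf 1_{[c_i,c_i+h]}.$$

We may take $L_{\max}=1+\delta$ and $L=1/n+\delta$.

Since $p_i(1)=c_i$, for $x$ slightly above $1$ every $p_i(x)$ lies in its own interval. There $(M^\gamma_{f_i})''(x)=(1+a_i)/(2+a_i)$, so $L_\gamma\ge1/2$. On the other hand, $\hat L_\gamma\to1/(n+1)$ as $\delta\to0$. The earlier condition $\alpha<2/(\gamma L_\gamma)$ forces $\alpha<4$, while Theorem 1 allows $\alpha$ close to $n+1$.

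## 4 Adaptive extrapolation

Li et al. (2024) proposed two rules that use no smoothness constant. They are based on gradient diversity (GraDS) and on the Polyak step size (StoPS):

$$\alpha_{k,G}=\frac{\frac1n\sum_i\|x_k-p_i(x_k)\|^2}{\|x_k-\bar p(x_k)\|^2},\qquad \alpha_{k,S}=\frac{\gamma\,(M^\gamma(x_k)-\inf M^\gamma)}{\|x_k-\bar p(x_k)\|^2}.$$

If the denominator vanishes, then $x_k$ is optimal and the method stays there.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\tau=n$.*

*(i) With $\alpha_k=\alpha_{k,G}$, we have $f(\bar x_K)-\inf f\le(1/\gamma+C_\gamma)R^2/(2K)$.*

*(ii) With $\alpha_k=\alpha_{k,S}$, we have $f(\bar x_K)-\inf f\le C_\gamma R^2/K$.*

**Remark 2.** The worst-case bound of Li et al. (2024) for GraDS is of order $(1/\gamma+L_{\max})R^2/K$. At $\gamma=1/\sqrt{LL_{\max}}$, part (i) gives $\sqrt{LL_{\max}}\,R^2/K$. Thus gradient diversity also benefits from the smoothness of the average.

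## 5 Extrapolation with momentum

Nesterov's method applied to $M^\gamma$ always has error at most $2L_{\max}R^2/K^2$ (Appendix E.5). To obtain a bound in terms of $L$, we cap the momentum. Let $\theta:=\beta/(1+\beta)$.

**Algorithm 1 (FedExProx with capped momentum).** Set $y_0=v_0=x_0$ and $\alpha=1/(5\gamma L)$. For $k=0,\dots,K-1$:

1. Put $t_k=\min\{1+k/8,\ 1/(4\theta^2)\}$.
2. Broadcast $x_k=(1-1/t_k)y_k+v_k/t_k$ and compute $\Delta_k=\bar p(x_k)-x_k$.
3. Put $y_{k+1}=x_k+\alpha\Delta_k$ and $v_{k+1}=v_k+t_k\alpha\Delta_k$.

Output $\hat x=\sum_{k<K}t_ky_{k+1}\big/\sum_{k<K}t_k$.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\beta\le1$. Then Algorithm 1 satisfies*

$$f(\hat x)-\inf f\le LR^2\max\Big\{\frac{160}{K^2},\ \frac{80\theta^2}{K}\Big\}.$$

**Remark 3.** For quadratic clients no cap is needed. The function $M^\gamma$ is then quadratic, so (3) gives $L_\gamma\le L/(1+\gamma L)$. Nesterov's method therefore has error at most $2C_\gamma R^2/K^2$, which is $O(LR^2/K^2)$ for all $\beta\le1$.

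## 6 Lower bound

Example 1 does not rule out acceleration, because its large curvature is confined to a tiny interval. The next theorem shows that the loss of smoothness can persist along the whole trajectory of any server.

**Theorem 4.** *Fix $0<L\le L_{\max}$, $\gamma>0$, $R>0$ and $K\ge1$. For every aggregating server there is a problem satisfying Assumptions 1–3 such that $f$ is $2^{-36}\Psi_K$-strongly convex and*

$$\mathbb P\big(\|\hat x-x_\star\|>R/2\big)\ge1/2 .$$

*If $\beta\le1$, the problem has $n=2\lceil L_{\max}/L\rceil+1$ clients. If the server is deterministic, any dimension $d\ge3K+\lceil L_{\max}/L\rceil+1$ suffices.*

In the construction, the clients hold smoothed copies of one hard nonsmooth function. The smoothing width depends on hidden coordinates, and each client's proximal step moves these coordinates to the place where its own width is smallest. At any common point few clients have a small width, so $f$ is smooth. At their own proximal points they all have a small width, so the server faces an almost nonsmooth function. The moves in the hidden coordinates cancel in pairs.

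Let $\mathcal E_K$ be the infimum over aggregating servers of the worst-case value of $\mathbb E[f(\hat x)]-\inf f$. The worst case is over all $n$, all $d$ and all problems satisfying Assumptions 1–3.

**Corollary 1 (Minimax rate).** *For all values of the parameters,*

$$2^{-40}\,\Psi_KR^2\le\mathcal E_K\le160\,\Psi_KR^2 .$$

**Remark 4.** If $1\le\gamma L_{\max}\le K\le1/(\gamma L)$, then $\Psi_K\ge\beta L/(2K)\ge C_\gamma/(4K)$. In this range FedExProx with the constant parameter $\alpha=1+1/(\gamma L)$ is minimax optimal. For $\gamma=1/L_{\max}$, the range is $1\le K\le L_{\max}/L$.

**Remark 5.** With exact gradients of $f$, the optimal error is of order $LR^2/K^2$. Replacing gradients by proximal points therefore costs the factor

$$\min\Big\{K^2,\ \frac{L_{\max}}L,\ 1+\frac{\beta^2}{1+\beta}K\Big\}.$$

As $K$ and $L_{\max}/L$ grow, this factor stays bounded exactly when $\gamma=O(1/(L_{\max}\sqrt K))$. For $\gamma=1/L_{\max}$ and $K=\lceil L_{\max}/L\rceil$, it is of order $n$. By Remark 3, quadratic problems do not exhibit this loss.

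**Corollary 2 (Strongly convex case).** *Restrict to $\mu$-strongly convex $f$, and put*

$$K_\star:=\min\Big\{\sqrt{\frac{L_{\max}}\mu},\ \sqrt{\frac L\mu}+\frac{\beta^2}{1+\beta}\cdot\frac L\mu\Big\}.$$

*A deterministic server guarantees $\|\hat x-x_\star\|\le R/2$ in $\lceil2560K_\star\rceil$ rounds. If $L/\mu\ge2^{36}$ and $1\le K\le2^{-37}K_\star$, every aggregating server fails to achieve this on some problem, with probability at least $1/2$.*

Restarting gives relative accuracy $\varepsilon$ in $O(K_\star\log(1/\varepsilon))$ rounds. At $\gamma=1/L_{\max}$, the quantity $K_\star$ is of order $\min\{L/\mu,\sqrt{L_{\max}/\mu}\}$.

## 7 Conclusion

### 7.1 Limitations

The lower bound concerns a fixed $\gamma$, a common broadcast point and averaged vectors. It does not cover servers that see individual proximal points or select subsets of clients. Its dimension grows with $K$, and we have not optimized its constants. For $\beta>1$, it uses order $L_{\max}/\Psi_K$ clients. In the strongly convex case, we bound the cost of halving the distance from below, but do not prove that the factor $\log(1/\varepsilon)$ is necessary.

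### 7.2 Future work

It is natural to ask how much acceleration returns when the server sees each client's proximal point. Another question is the minimax rate under partial participation, for which Theorem 1 provides an upper bound.

## A Notations

Subtracting constants, we assume that $f_i(x_\star)=0$ for all $i$. Then $f$, $M^\gamma$ and all $f_i$ are nonnegative and vanish at $x_\star$. We abbreviate $M=M^\gamma$ and put

$$g_i(x):=\frac{x-p_i(x)}\gamma,\qquad g:=\frac1n\sum_ig_i,\qquad N:=\frac1n\sum_i\|g_i\|^2\ \ge\ \|g\|^2 .$$

We also use

$$D(x):=\langle g(x),x-x_\star\rangle-M(x),\qquad \ell_x(y):=M(x)+\frac\gamma2N(x)+\langle g(x),y-x\rangle .$$

## B Basic facts

**Fact 1 (Nonnegative smooth functions).** If $h\ge0$ is $H$-smooth, then $\|\nabla h\|^2\le2Hh$ and

$$\sqrt{h(y)}\le\sqrt{h(x)}+\sqrt{H/2}\,\|y-x\| .$$

The first claim follows from $h(x-\nabla h(x)/H)\ge0$. The second follows by inserting the first into the definition of smoothness.

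**Fact 2 (Moreau envelopes; Li et al., 2024, Lemmas 1–4).** We have $\nabla M^\gamma_{f_i}=g_i=\nabla f_i(p_i)$ and $M^\gamma_{f_i}=f_i(p_i)+\frac\gamma2\|g_i\|^2$. Each $M^\gamma_{f_i}$ is convex and $L_{\max}/(1+\beta)$-smooth.

**Fact 3 (Sampling; Li et al., 2024, proof of Theorem 3).** For a uniformly random set $S$ of $\tau$ clients,

$$\mathbb E\Big\|\frac1\tau\sum_{i\in S}g_i\Big\|^2=\frac{n-\tau}{\tau(n-1)}N+\frac{n(\tau-1)}{\tau(n-1)}\|g\|^2 .$$

**Fact 4 (Acceleration; Beck and Teboulle, 2009, Theorem 4.4).** On a convex $H$-smooth function with a minimizer within distance $R$ of the starting point, Nesterov's method has error at most $2HR^2/(K+1)^2$ after $K$ gradient evaluations.

## C Properties of the averaged envelope

Assumptions 1–3 are in force in this section. The bound $f\le(1+\beta)M$ below is Lemma 10 of Li et al. (2024).

**Lemma 1 (Lower model).** *For every $x$:*

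*(a) $\ell_x(y)\le f(y)$ for all $y$;*

*(b) $f(x)\le M(x)+\frac{\gamma(1+\beta)}2N(x)\le(1+\beta)M(x)$;*

*(c) $D(x)\ge\frac\gamma2N(x)+\frac1{2L}\|g(x)\|^2$;*

*(d) $\|g(x)\|^2\le2\hat L_\gamma D(x)$ and $N(x)\le\frac{2L_{\max}}{1+\beta}D(x)$.*

**Lemma 2 (Relative inexactness).** *If $\beta\le1$, then for all $x,y$,*

$$(1-2\theta^2)f(y)\le\ell_x(y)+\frac{5L}2\|y-x\|^2 .$$

## D The hard instance

**Parameters.** Let

$$T=2K,\qquad m=\lceil L_{\max}/L\rceil,\qquad\mu=2^{-36}\Psi_K,\qquad\Lambda=\frac{L_{\max}}{32},\qquad\vartheta=\frac{\gamma\Lambda}{1+\gamma\Lambda}.$$

Since $m\le2L_{\max}/L$ and $\Psi_K\le L$, we have $(2m+1)\mu\le L_{\max}/2$.

If $\beta\le1$, let $n=2m+1$. Otherwise, let $n$ be the largest integer with $n\equiv1\pmod{2m}$ and $n\mu\le L_{\max}$. In both cases $n\ge3$. Define $\nu>0$ by

$$\frac{\nu}{1+\gamma\nu}=\frac1{n-1}\cdot\frac{n\mu}{1+\gamma n\mu}.\tag{4}$$

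The right side is less than $1/(2\gamma)$, so $\nu$ exists and $\gamma\nu\le1$. Finally, put

$$G=32\nu T,\qquad s=\frac1{8T},\qquad\rho=\vartheta\sqrt{\frac G{16\Lambda}},\qquad F=\frac{(1+\gamma\nu)\rho}\gamma .$$

**Coordinates.** Let $d\ge T+m$, and let $e_1,\dots,e_d$ be the standard basis. For $x\in\mathbb R^d$, let $u\in\mathbb R^T$ be its first $T$ coordinates and $z\in\mathbb R^m$ the next $m$. Set $x_\star=-(e_1+\dots+e_T)$.

**A smoothed maximum.** Let $b_i=1-\frac{i-1}{2T}$ and $\mathcal P=\{\lambda\in\mathbb R^T:\lambda\ge0,\ \sum_i\lambda_i\le1\}$. For a width $q>0$, define

$$\Phi(u,q):=\max_{\lambda\in\mathcal P}\Big\{\langle\lambda,u+b\rangle+\frac q2\big(1-\|\lambda\|^2\big)\Big\}.$$

This function is jointly convex and nondecreasing in $q$. Taking $\lambda=0$ or a coordinate vector shows that

$$\Phi(u,q)\ge q/2\qquad\text{and}\qquad\Phi(u,q)\ge u_i+b_i\quad\text{for all }i.\tag{5}$$

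The maximizer $\lambda$ is the projection of $(u+b)/q$ onto $\mathcal P$. By Danskin's theorem, $\nabla_u\Phi=\lambda$ and $\partial_q\Phi=(1-\|\lambda\|^2)/2$.

**Client-dependent widths.** Let $\varphi(t)=(|t|-\rho/4)_+^2$. For $j\in\{1,\dots,m\}$ and $\sigma\in\{-1,1\}$, put

$$q_{j\sigma}(z):=s+\frac\Lambda{4G}\Big(\varphi(z_j-\sigma\rho)+\frac1m\sum_{l\ne j}\varphi(z_l)\Big).$$

**The clients.** We need two continuously differentiable convex functions of one variable.

- The function $\psi$ has slope $-F$ on $(-\infty,2\rho]$, has second derivative $\Lambda$ on $(2\rho,2\rho+F/\Lambda)$, and vanishes afterwards. It is nonnegative and $\Lambda$-smooth.
- The function $\chi$ satisfies $\chi(0)=0$ and $\chi'(t)=\min\{1,(4t/G-1)_+\}$. It vanishes for $t\le G/4$ and has slope $1$ for $t\ge G/2$.

Define

$$\phi_{j\sigma}(x):=G\,\Phi\big(u,q_{j\sigma}(z)\big)+\frac\nu2\|x+x_\star\|^2+\psi(\sigma z_j),\qquad A_{j\sigma}:=\chi\circ\phi_{j\sigma}.$$

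Each of the $2m$ functions $A_{j\sigma}$ is held by $(n-1)/(2m)$ clients. The last client holds

$$f_n(x):=\frac{n\mu}2\|x-x_\star\|^2 .$$

This client makes $f$ strongly convex. Equation (4) will ensure that the direction $x_\star$ cancels from the averaged update.

**Lemma 3 (Parameters).** *We have $GT\le2^{-26}L_{\max}/(1+\beta)$ and $G\min\{T,\vartheta^{-2}\}\le2^{-16}L$.*

**Lemma 4 (Few widths are small at a common point).** *For every $z\in\mathbb R^m$,*

$$\frac1{2m}\sum_{j,\sigma}\frac1{q_{j\sigma}(z)}\le2^{11}\min\{T,\vartheta^{-2}\}+\frac{8T}m .$$

**Lemma 5 (Admissibility).** *Every client function is convex, $L_{\max}$-smooth and minimized at $x_\star$. Their average is $L$-smooth and $\mu$-strongly convex.*

Let $\delta=\min\{\rho/4,\ 1/(16T)\}$. Call a point $x$ *$k$-good* if $|u_i|\le\delta$ for all $i>k$ and $|z_l|\le\delta$ for all $l$.

**Lemma 6 (One coordinate per round).** *If $0\le k\le K-1$ and $x$ is $k$-good, then $\bar p(x)\in\operatorname{span}\{x,e_1,\dots,e_{k+1}\}$.*

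## E Missing proofs of theorems and corollaries

### E.1 Proof of Theorem 1

Put $\eta=\alpha\gamma\le1/\hat L_{\gamma,\tau}$. Fact 3 and Lemma 1(d) give $\mathbb E\|\frac1\tau\sum_{i\in S}g_i\|^2\le2\hat L_{\gamma,\tau}D$. Since $D\ge0$, conditionally on $x_k$ we obtain

$$\begin{aligned}\mathbb E\|x_{k+1}-x_\star\|^2&\le\|x_k-x_\star\|^2-2\eta\big(M(x_k)+D(x_k)\big)+2\eta^2\hat L_{\gamma,\tau}D(x_k)\\&\le\|x_k-x_\star\|^2-2\eta M(x_k).\end{aligned}$$

Sum over $k$, and use Lemma 1(b) and the convexity of $f$. This proves the first bound. For $\tau=n$, the value $\eta=(1+\gamma L)/L$ is at most $1/\hat L_\gamma$, so it is allowed.

Every point of $\mathcal X_\star$ minimizes all $f_i$. We may therefore apply the displayed inequality with $x_\star$ equal to the projection of $x_k$ onto $\mathcal X_\star$. The growth condition then gives the linear rate. ∎

### E.2 Proof of Theorem 2

Put $\eta=\alpha_k\gamma$ and evaluate all functions at $x_k$. In round $k$, the squared distance to $x_\star$ decreases by

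$$Z=2\eta(M+D)-\eta^2\|g\|^2 .$$

**Case 1: GraDS.** Here $\eta=\gamma N/\|g\|^2\ge\gamma$. Lemma 1(c) gives $2\eta D\ge\eta^2\|g\|^2+\gamma N/L$, so $Z\ge2\gamma M+\gamma N/L$. Since $M\ge\gamma N/2$, we have both

$$M\le\frac Z{2\gamma}\qquad\text{and}\qquad\gamma N\le\frac{LZ}{1+\gamma L}.$$

Lemma 1(b) now yields $f(x_k)\le(1/\gamma+C_\gamma)Z/2$.

**Case 2: StoPS.** Here $\eta=M/\|g\|^2$. By Lemma 1(d) and (b),

$$Z=\eta M+2\eta D\ge M/\hat L_\gamma\ge f(x_k)/C_\gamma .$$

In both cases the decreases sum to at most $R^2$, and convexity finishes the proof. ∎

### E.3 Proof of Theorem 3

Write $H=5L$, $t=t_k$ and $\ell=\ell_{x_k}$. The updates satisfy

$$t\,g(x_k)=H(v_k-v_{k+1}),\qquad y_{k+1}=\Big(1-\frac1t\Big)y_k+\frac{v_{k+1}}t,\qquad y_{k+1}-x_k=\frac{v_{k+1}-v_k}t .$$

Since $\theta\le1/2$, we have $t_0=1$ and $t\ge1$. Lemma 2 and the affinity of $\ell$ give

$$(1-2\theta^2)t^2f(y_{k+1})\le t(t-1)\ell(y_k)+t\,\ell(v_{k+1})+\frac H2\|v_{k+1}-v_k\|^2 .$$

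By Lemma 1(a), $\ell(y_k)\le f(y_k)$ and $\ell(x_\star)\le0$. The latter implies $t\,\ell(v_{k+1})\le H\langle v_k-v_{k+1},v_{k+1}-x_\star\rangle$. Hence

$$(1-2\theta^2)t^2f(y_{k+1})+\frac H2\|v_{k+1}-x_\star\|^2\le t(t-1)f(y_k)+\frac H2\|v_k-x_\star\|^2=:V_k .$$

The cap on $t$ gives $(1-2\theta^2)t^2\ge t^2-t/2$. Also, $1\le t_{k+1}\le t+1/8$ gives $t_{k+1}(t_{k+1}-1)\le t^2-3t/4$. Therefore

$$V_{k+1}+\frac{t_k}4f(y_{k+1})\le V_k .$$

Since $V_0\le HR^2/2$, convexity yields $f(\hat x)\le10LR^2/\sum_{k<K}t_k$. Finally, $t_k\ge\frac{k+1}K\min\{K/8,\,1/(4\theta^2)\}$ for $k<K$. Thus

$$\sum_{k<K}t_k\ge\frac K2\min\Big\{\frac K8,\frac1{4\theta^2}\Big\},$$

which proves the theorem. ∎

### E.4 Proof of Theorem 4

Translations and the rescaling $f_i\mapsto c^2f_i(\cdot/c)$ preserve the smoothness and strong convexity constants. They translate and rescale proximal points accordingly. We may thus assume that $x_0=0$ and $R^2=T$.

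We use the functions $f_i(U^\top\cdot)$, where the $f_i$ are those of Appendix D and $U$ is orthogonal. By Lemma 5, they have all the required properties, with minimizer $Ux_\star$.

Let $x^{(0)},\dots,x^{(K-1)}$ be the broadcasts, let $x^{(K)}$ be the output, and put $\xi_k=U^\top x^{(k)}$. In round $k$ the server receives $U\bar p(\xi_k)$, together with numbers that depend only on $\xi_k$.

**Step 1: Reveal $U$ gradually.** Fix the server's random seed, if it has one. Consider a modified run, in which the vector reply is replaced by $x^{(k)}$ whenever $\xi_k$ is not $k$-good. If $\xi_k$ is $k$-good for every $k<K$, the modified run is the true run.

Start with $E_0=\{0\}$. Suppose that $U$ has been revealed on a subspace $E_k$ and that $x^{(k)}$ is determined. Choose a unit vector $v_k\perp UE_k$, as a measurable function of the revealed information, such that $x^{(k)}\in UE_k+\mathbb Rv_k$. Reveal $w_k:=U^\top v_k$. This determines $\xi_k\in E_k+\mathbb Rw_k$.

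If $k<K$, also reveal $Ue_{k+1}$ and put $E_{k+1}=E_k+\operatorname{span}\{w_k,e_{k+1}\}$. By Lemma 6, the reply of the modified run is now determined, and so is $x^{(k+1)}$.

The vectors $w_0,\dots,w_K$ are orthonormal, $\dim E_k\le2k$, and

$$\xi_k\in\operatorname{span}\{e_1,\dots,e_k,w_0,\dots,w_k\}.\tag{6}$$

**Step 2: Good outputs are inaccurate.** If $\xi_K$ is $K$-good, its coordinates $K+1,\dots,2K$ give

$$\|\xi_K-x_\star\|^2\ge K(1-\delta)^2>T/4=R^2/4 .$$

**Step 3: Deterministic servers.** Let $d\ge T+m+K+1$. We construct $U$ during Step 1. Set $w_k=e_{T+m+k+1}$, and let $Ue_{k+1}$ be any unit vector orthogonal to the images chosen so far. At the end, complete $U$ to an orthogonal matrix. By (6), each $\xi_k$ is $k$-good, and Step 2 applies.

**Step 4: Randomized servers.** Let $B\ge2R$ bound the norms of the broadcasts. Draw $U$ from the Haar measure, independently of the seed.

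Each revelation in Step 1 applies $U$ or $U^\top$ to a vector determined by earlier revelations. By invariance of the Haar measure, $U$ remains conditionally uniform among the orthogonal matrices consistent with them. Thus $w_k$ is conditionally uniform on the unit sphere of $E_k^\perp$.

Let $P$ be the projection onto the first $T+m$ coordinates. Then $\mathbb E\|Pw_k\|^2\le(T+m)/(d-2K)$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{k=0}^K\|Pw_k\|^2\le\varepsilon^2:=\frac{2(K+1)(T+m)}{d-2K}.$$

Choose $d$ so large that $\varepsilon\le\min\{1/2,\ \delta/(2B)\}$, and assume that this event occurs.

Using (6), write $\xi_k=e+y$, with $e\in\operatorname{span}\{e_1,\dots,e_k\}$ and $y\in\operatorname{span}\{w_0,\dots,w_k\}$. Orthonormality gives $\|Py\|\le\varepsilon\|y\|$. Hence $\|\xi_k\|\ge\|(I-P)y\|\ge\|y\|/2$.

The coordinates of $\xi_k$ that enter the definition of $k$-goodness are coordinates of $Py$. They are therefore at most $2\varepsilon\|\xi_k\|$ in absolute value. So $\xi_k$ is $k$-good whenever $\|\xi_k\|\le B$.

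This applies to every broadcast, so the modified run is the true run. The output is either $K$-good or has norm above $2R$. In both cases $\|\xi_K-x_\star\|>R/2$. Averaging over the seed and using Fubini's theorem gives one fixed $U$ for which this happens with probability at least $1/2$. ∎

### E.5 Proof of Corollary 1

Theorem 4 and strong convexity give

$$\mathcal E_K\ge\frac12\cdot\frac{2^{-36}\Psi_K}2\cdot\frac{R^2}4=2^{-40}\Psi_KR^2 .$$

For the upper bound, we match each of the three terms in $\Psi_K$.

1. Returning $x_0$ gives error at most $LR^2/2$.
2. Apply Fact 4 to $M$ with $H=L_{\max}/(1+\beta)$. By Lemma 1(b), the error in $f$ is at most $2L_{\max}R^2/K^2$.
3. If $\beta\le1$, use Theorem 3 and $\theta^2\le\beta^2/(1+\beta)$. If $\beta>1$, use Theorem 1 and $C_\gamma\le(1+\beta)L\le4\beta^2L/(1+\beta)$. ∎

### E.6 Proof of Corollary 2

If $K\ge2560K_\star$, then the second or the third term of $\Psi_K$ is at most $\mu/1280$. The methods of Appendix E.5 give $\|\hat x-x_\star\|^2\le320\Psi_KR^2/\mu\le R^2/4$.

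Now let $L\ge2^{36}\mu$ and $K\le2^{-37}K_\star$. The first two terms of $\Psi_K$ are at least $2^{36}\mu$. So is the third, because

$$K\le2^{-36}\max\Big\{\sqrt{\frac L\mu},\ \frac{\beta^2}{1+\beta}\cdot\frac L\mu\Big\}.$$

The problem of Theorem 4 is therefore $\mu$-strongly convex. ∎

## F Missing proofs of lemmas

### F.1 Proof of Lemma 1

Evaluate $p_i$, $g_i$, $M$, $N$ and $D$ at $x$. By Fact 2, the tangent of $f_i$ at $p_i$ is

$$\ell_{x,i}(y)=M^\gamma_{f_i}(x)+\frac\gamma2\|g_i\|^2+\langle g_i,y-x\rangle .$$

The average of these tangents is $\ell_x$, which proves (a).

Smoothness of $f_i$ and $x-p_i=\gamma g_i$ give the first inequality below. Fact 1 gives $f_i(p_i)\ge\|g_i\|^2/(2L_{\max})$, and hence the second:

$$f(x)-\ell_x(x)\le\frac{\beta^2}{2L_{\max}}N,\qquad M\ge\frac{1+\beta}{2L_{\max}}N.\tag{7}$$

Together they prove (b).

The function $f-\ell_x$ is nonnegative and $L$-smooth. At $x_\star$, its value is $D-\gamma N/2$ and its gradient is $-g$. Fact 1 proves (c).

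Applying the same argument to each $f_i-\ell_{x,i}$ and averaging gives $D\ge\frac{1+\beta}{2L_{\max}}N$. Next, (c) and $N\ge\|g\|^2$ give $\|g\|^2\le\frac{2L}{1+\gamma L}D$. Finally, apply Fact 1 at $x_\star$ to $M$ minus its tangent at $x$. This gives $\|g\|^2\le2L_\gamma D$ and completes (d). ∎

### F.2 Proof of Lemma 2

Let $h=f-\ell_x$. By (7), $\ell_x(x)\ge\frac{1+2\beta}{2L_{\max}}N(x)$, and therefore

$$(1+2\beta)h(x)\le\beta^2\ell_x(x)=\beta^2\big(f(x)-h(x)\big).$$

This says that $h(x)\le\theta^2f(x)$. Apply Fact 1 first to $h$ and then to $f$:

$$\sqrt{h(y)}\le\theta\sqrt{f(x)}+\sqrt{L/2}\,\|y-x\|\le\theta\sqrt{f(y)}+(1+\theta)\sqrt{L/2}\,\|y-x\| .$$

Squaring gives $h(y)\le2\theta^2f(y)+(1+\theta)^2L\|y-x\|^2$. Since $\theta\le1/2$, we have $(1+\theta)^2\le5/2$. ∎

### F.3 Proof of Lemma 3

If $\beta>1$, maximality of $n$ gives $n\mu>L_{\max}-2m\mu\ge L_{\max}/2$. Thus $1+\gamma n\mu\ge(1+\beta)/2$, and this also holds trivially for $\beta\le1$.

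By (4), $\gamma\nu\le1$ and $n\ge3$, we get $\nu\le6\mu/(1+\beta)$. Hence

$$G=64K\nu\le\frac{2^{-27}K\Psi_K}{1+\beta}.$$

The bound $\Psi_K\le L_{\max}/K^2$ gives the first claim. The third term of $\Psi_K$, together with $\theta\le32\vartheta$, gives

$$G\le2^{-27}L\Big(\frac2T+2^{10}\vartheta^2\Big).$$

Multiplying by $\min\{T,\vartheta^{-2}\}$ proves the second claim. ∎

### F.4 Proof of Lemma 4

Since $q_{j\sigma}\ge s$, the average is at most $8T$.

For a second bound, put $W=\frac\Lambda{4G}\cdot\frac{\rho^2}{16}=2^{-10}\vartheta^2$ and $J=\{j:|z_j|>\rho/2\}$. Recall that $\varphi(t)\ge\rho^2/16$ whenever $|t|\ge\rho/2$.

If $j\notin J$, then $|z_j-\sigma\rho|\ge\rho/2$, so $q_{j\sigma}\ge W$. If $j\in J$, the other members of $J$ contribute to the sum over $l$, and

$$q_{j\sigma}\ge s+\frac{(|J|-1)W}m\ge|J|\min\Big\{s,\frac Wm\Big\}.$$

The average is therefore at most

$$\frac1W+\max\Big\{\frac1{ms},\frac1W\Big\}\le2^{11}\vartheta^{-2}+\frac{8T}m .$$

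Combining the two bounds proves the lemma. ∎

### F.5 Proof of Lemma 5

**Step 1: Convexity and interpolation.** The width $q_{j\sigma}$ is convex, $\Phi$ is convex and nondecreasing in $q$, and $\chi$ is convex and nondecreasing. Hence $A_{j\sigma}$ is convex.

At $x_\star$ we have $u+b\le0$, so $\Phi=q_{j\sigma}(0)/2\le(s+\vartheta^2/64)/2\le1/16$. The quadratic term equals $2\nu T=G/16$. Since $F\le2\rho/\gamma$,

$$\psi(0)=2\rho F+\frac{F^2}{2\Lambda}\le\frac{2\rho^2(1+2\gamma\Lambda)}{\gamma^2\Lambda}\le\frac{2\Lambda\rho^2}{\vartheta^2}=\frac G8 .$$

Thus $\phi_{j\sigma}(x_\star)\le G/4$, and $A_{j\sigma}(x_\star)=0=\min A_{j\sigma}$. The last client is convex, is minimized at $x_\star$, and has smoothness constant $n\mu\le L_{\max}$. It makes $f$ $\mu$-strongly convex.

**Step 2: Curvature of one client.** Fix $(j,\sigma)$ and drop these indices. Restrict all functions to a line with unit direction $\dot x$, whose first two blocks are $\dot u$ and $\dot z$. Primes denote derivatives along the line, except on $\chi$. All first derivatives below are locally Lipschitz, so it suffices to bound second derivatives almost everywhere.

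Let $r=\frac\nu2\|x+x_\star\|^2+\psi(\sigma z_j)\ge0$, so that $\phi=G\Phi+r$. We have

$$q''\le\bar q:=\frac\Lambda{2G}\Big(\dot z_j^2+\frac1m\Big),\qquad r''\le\bar r:=\nu+\Lambda\dot z_j^2 .$$

Fact 1 on the line gives $(q')^2\le2q\bar q$ and $(r')^2\le2r\bar r$.

The maximizer $\lambda$ is locally Lipschitz along the line, and

$$\Phi'=\langle\lambda,\dot u\rangle+\tfrac12(1-\|\lambda\|^2)q',\qquad\Phi''=\langle\lambda',\dot u-q'\lambda\rangle+\tfrac12(1-\|\lambda\|^2)q'' .$$

The vector $u+b-q\lambda$ lies in the normal cone of $\mathcal P$ at $\lambda$. Monotonicity of the normal cone gives $\langle\lambda',\dot u-q'\lambda-q\lambda'\rangle\ge0$, so $q\|\lambda'\|\le\|\dot u-q'\lambda\|$. Since $\|\lambda\|\le1$,

$$\Phi''\le\frac{2+2(q')^2}q+\frac{\bar q}2\le\frac2q+\frac92\bar q .$$

Now $A''=\chi'(\phi)\phi''+(\chi'\circ\phi)'\phi'$. The first term is at most $G\Phi''+\bar r$. The second vanishes where $\phi>G/2$.

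Where $\phi\le G/2$, we have $r\le G/2$, and $q\le1$ by (5). There the second term is at most

$$\frac4G(\phi')^2\le\frac{12}G\Big(G^2+\frac{G^2}4(q')^2+(r')^2\Big)\le12G+6G\bar q+12\bar r .$$

Adding the two terms and using $13\nu\le G$, we obtain

$$A_{j\sigma}''\le\frac{2G}{q_{j\sigma}}+13G+\Lambda\Big(19\dot z_j^2+\frac6m\Big).\tag{8}$$

Since $q_{j\sigma}\ge1/(8T)$ and $T\ge2$, the right side is at most $23GT+25\Lambda$. By Lemma 3, this is at most $L_{\max}$.

**Step 3: Curvature of the average.** Average (8) over $(j,\sigma)$ and add the contribution $\mu$ of the last client. Using $\sum_j\dot z_j^2\le1$, Lemmas 3 and 4, and $L_{\max}/m\le L$, we get

$$\begin{aligned}f''&\le2^{13}G\min\{T,\vartheta^{-2}\}+\frac{16GT}m+\frac{25\Lambda}m+\mu\\&\le\Big(\frac18+2^{-22}+\frac{25}{32}+2^{-36}\Big)L\le L .\end{aligned}$$

Thus $f$ is $L$-smooth. ∎

### F.6 Proof of Lemma 6

**Step 1: A candidate proximal point.** Let $p$ be the proximal point at $x$, with step size $\gamma$, of the simpler function

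$$\tilde\phi(x)=G\,\Phi(u,s)+\frac\nu2\|x+x_\star\|^2-\sigma Fz_j .$$

Write $p^u$ and $p^z$ for the first two blocks of $p$. Put $\lambda=\nabla_u\Phi(p^u,s)$, padded with zeros. The optimality condition reads

$$p=\frac{x-\gamma\nu x_\star-\gamma G\lambda}{1+\gamma\nu}+\sigma\rho\,e_{T+j}.\tag{9}$$

The problem separates across blocks, so $p^u$ and $\lambda$ do not depend on $(j,\sigma)$.

**Step 2: The support of $\lambda$.** Suppose that $\lambda_i>0$ for some $i\ge k+2$. Moving mass from $\lambda_i$ to $\lambda_{k+1}$ cannot increase the objective that defines $\Phi$. Hence

$$p^u_i+b_i-s\lambda_i\ge p^u_{k+1}+b_{k+1}-s\lambda_{k+1}.$$

Lemma 3 gives $\gamma G\le2^{-26}/T$. By (9) and $k$-goodness,

$$\frac1{2T}\le b_{k+1}-b_i\le p^u_i-p^u_{k+1}+s\le2\delta+\gamma G+s<\frac1{2T},$$

which is a contradiction. So $\lambda\in\operatorname{span}\{e_1,\dots,e_{k+1}\}$.

**Step 3: The candidate is correct.** By (9), $|p^z_j-\sigma\rho|\le\rho/4$ and $|p^z_l|\le\rho/4$ for $l\ne j$. At $p$ we therefore have $q_{j\sigma}=s$, $\nabla q_{j\sigma}=0$ and $\psi'(\sigma p^z_j)=-F$. It follows that $\nabla\phi_{j\sigma}(p)=\nabla\tilde\phi(p)$.

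Since $T\ge k+2$, we have $\lambda_T=0$, and (9) gives $p^u_T\ge-\delta$. By (5), $\phi_{j\sigma}(p)\ge G(b_T-\delta)\ge G/2$. Hence $\chi'(\phi_{j\sigma}(p))=1$ and $\nabla A_{j\sigma}(p)=(x-p)/\gamma$. By convexity, $p=\operatorname{prox}_{\gamma A_{j\sigma}}(x)$.

**Step 4: Averaging.** The terms $\sigma\rho\,e_{T+j}$ cancel between the two signs. The last client returns

$$p_n(x)=\frac{x+\gamma n\mu\,x_\star}{1+\gamma n\mu}.$$

The total coefficient of $x_\star$ in $\sum_ip_i(x)$ is therefore

$$\frac{\gamma n\mu}{1+\gamma n\mu}-(n-1)\frac{\gamma\nu}{1+\gamma\nu},$$

which is zero by (4). So $\bar p(x)$ is a linear combination of $x$ and $\lambda$, and Step 2 finishes the proof. ∎
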